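\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\hs}[1]{\left\|#1\right\|_{\mathrm{HS}}}
\newcommand{\rot}[1]{\left[#1\right]_{\mathrm{rot}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp thresholds for testing the drift sign of a\\ high-dimensional fractional Ornstein--Uhlenbeck process}
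\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a $d$-dimensional Ornstein--Uhlenbeck process with an unknown drift matrix and an initial value of norm $O(\sqrt d)$, driven by independent standard fractional Brownian motions with any Hurst parameter $H\in(0,1)$. We find how long one trajectory must be observed to decide the sign of the drift with a fixed margin $\theta_0$, as $d\to\infty$.
For symmetric matrices, detecting a positive eigenvalue has a sharp threshold at time $\kappa\theta_0^{-1}\log d$, where $\kappa=(2\pi)^{-1}\max_{0\le x\le\pi}x\sin x=0.2896\ldots$ It is attained by an explicit test that uses $O(\log^2d)$ observations and does not require $H$.
For dissipative against unstable matrices of norm at most $\log^2d$, the sharp constant is $1/2$, and one observation attains it.
For symmetric matrices, confirming strict stability takes time of exact order $d^{1/4}$, although the largest eigenvalue cannot be estimated uniformly consistently in time $o(d)$.
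These lower bounds hold for continuous observation and known $H$.
\end{abstract}

\section{Introduction}

Fix $H\in(0,1)$, and let $B^H=\{B^H_t,t\in\R\}$ be a process in $\R^d$ whose coordinates are independent fractional Brownian motions. Thus each coordinate is continuous, centered and Gaussian, with covariance $\frac12(|t|^{2H}+|s|^{2H}-|t-s|^{2H})$. Our model is the Langevin equation
\begin{equation}\label{eq:sde}
X_t=x_0+\Theta\int_0^tX_s\,ds+B^H_t,\quad 0\le t\le T,
\end{equation}
with a nonrandom $x_0\in\R^d$ and an unknown real $d\times d$ matrix $\Theta$. Its solution
\begin{equation}\label{eq:sol}
X_t=e^{\Theta t}x_0+B^H_t+\int_0^t\Theta e^{\Theta(t-s)}B^H_s\,ds
\end{equation}
is the \emph{fractional Ornstein--Uhlenbeck process} \cite{CKM}. Stability is governed by the sign of $\lambda(\Theta)$, the largest real part of an eigenvalue of $\Theta$. For $d=1$ and $\Theta=\lambda$, the variance of $X_t$ was computed in the appendix of \cite{KMR}. After a change of variable it reads
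\begin{equation}\label{eq:v}
v(\lambda,t)=t^{2H}\int_0^2e^{\lambda tr}\,\varpi(dr),
\qquad \varpi(dr)=H\min(r,2-r)^{2H-1}\,dr,
\end{equation}
where $\varpi$ is a probability measure on $[0,2]$.

In dimension one, estimation of the drift is well understood, see \cite{KB,HNZ}. Tests for its sign were derived from estimators by Moers \cite{Moers} and Tanaka \cite{Tanaka} for $H\ge1/2$. Kukush, Mishura and Ralchenko \cite{KMR} observed that no estimator is needed: for every $H$, the single number $|X_T|$ gives an unbiased and consistent test of $\lambda\le0$ against $\lambda>0$. Their result suggests two questions. Can the sign be decided much sooner than the drift can be estimated? And how much is lost by using one observation instead of the whole trajectory?

These questions matter most when $d$ is large. For white noise, finite-time bounds for estimating the whole matrix are given in \cite{SMTJR,SR}, and Xu, Guo and Ferrari-Trecate \cite{XGF} derive spectral radius estimates from least squares. Costa et al.\ \cite{Costa} study this route to stability mainly for symmetric $\Theta$, which corresponds to reversible dynamics. They find that it breaks down when the effective sample size is below $d$. Vu, Lokhov and Vuffray \cite{VLV} recover a stable symmetric matrix entrywise from $O(\log d)$ observations, but fixed entrywise accuracy does not control the spectrum. Norm thresholds have been used to detect instability in switching control \cite{SJ}. For fractional noise, Marushkevych and Wallbrink \cite{MW} estimate a sparse matrix that is known to be stable.

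Here we answer both questions in the high-dimensional limit. Throughout, $H$, a margin $\theta_0>0$ and a number $c_0$ are fixed, and
\[
d\to\infty,\qquad |x_0|^2\le c_0d,\qquad \ell=\log d .
\]
The \emph{risk} of a test between two classes of matrices is the sum of its maximal error probabilities over these classes. Let $\cR_T(\mathcal A,\mathcal B)$ be the infimum of the risk over all tests based on $\{X_t,0\le t\le T\}$. It is non-increasing in $T$. Denote by $\cS_{\le a}$ and $\cS_{\ge a}$ the sets of symmetric matrices with $\lambda(\Theta)\le a$ and $\lambda(\Theta)\ge a$, respectively. Put also
\[
\mathcal D=\{\Theta:\Theta+\Theta^\top\le0,\ \|\Theta\|\le\ell^2\},\qquad
\mathcal U=\{\Theta:\lambda(\Theta)\ge\theta_0,\ \|\Theta\|\le\ell^2\},
\]
where $\|\cdot\|$ is the operator norm. Matrices with $\Theta+\Theta^\top\le0$ are called \emph{dissipative}.

Our main result (Theorems \ref{th:up1} and \ref{th:low1}) is a sharp threshold for symmetric matrices. With
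\[
\kappa=\frac1{2\pi}\max_{0\le x\le\pi}x\sin x=0.2896\ldots,
\]
we prove that
\begin{equation}\label{eq:A}
\cR_T(\cS_{\le0},\cS_{\ge\theta_0})\to
\begin{cases}
0,&\theta_0T\ge\kappa\log d+5\log\log d,\\
1,&\theta_0T\le\kappa\log d-30\log\log d.
\end{cases}
\end{equation}
The test that attains it is an alternating sum of $O(\log^2d)$ values of $|X_t|^2$. If only $X_T$ is observed, the constant rises from $\kappa$ to $1/2$ (Remark \ref{rem:one}). Without symmetry, on the other hand, the one-point test of \cite{KMR} has the best constant among \emph{all} tests (Theorems \ref{th:up2} and \ref{th:low2}):
\begin{equation}\label{eq:B}
\cR_T(\mathcal D,\mathcal U)\to
\begin{cases}
0,&\theta_0T\ge\frac12\log d+9\log\log d,\\
1,&\theta_0T\le\frac12\log d-30\log\log d.
\end{cases}
\end{equation}
The opposite one-sided problem has a different scale (Theorems \ref{th:up3} and \ref{th:low3}):
\begin{equation}\label{eq:C}
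\cR_T(\cS_{\ge0},\cS_{\le-\theta_0})\to
\begin{cases}
0,&T/d^{1/4}\to\infty,\\
1,&T/d^{1/4}\to0.
\end{cases}
\end{equation}
In contrast, $\lambda(\Theta)$ has no uniformly consistent estimator for $T=o(d)$, even among stable symmetric matrices (Theorem \ref{th:low3}). We are not aware of earlier versions of \eqref{eq:A}--\eqref{eq:C}, even for $H=1/2$. The results are asymptotic. The coefficients of $\log\log d$ are not optimized, and the critical values are not tuned for moderate $d$.

The constant $\kappa$ arises as follows. An eigenvalue $\theta_0$ adds about $e^{2\theta_0t}$ to $|X_t|^2$. The other modes add fluctuations of size about $\sqrt d$, which suggests the constant $1/4$, and an unknown mean of size about $d$, which suggests $1/2$. By \eqref{eq:v}, this mean is analytic and of polynomial growth in the half-plane $\re t>0$. The threshold is the last time up to which such a function can imitate the exponential within the noise level.

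Several ideas come from earlier work. Building least favourable priors from an approximation problem is classical in functional estimation \cite{LNS}. The extrapolation problem just described is related to the one studied by Brown and Grabovsky \cite{BG}. Our replacement of a randomly rotated sample by an i.i.d.\ sample is analogous to a result of Han and Niles-Weed \cite{HNW} for random permutations. The proof of Theorem \ref{th:low3} follows the second moment method for spiked covariances, cf.\ \cite{OMH}. The similarity transformation that handles all $H$ at once rests on \cite{DU} and was used for this model in \cite{MW}.

Section \ref{sec:tests} constructs the three tests, and Section \ref{sec:opt} proves the lower bounds. The Appendix contains operator estimates and approximation lemmas for rotated Gaussian samples. The letter $C$ denotes positive constants depending only on $H,\theta_0,c_0$, and $d$ is always sufficiently large.

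\section{Hypothesis testing of the drift matrix sign}\label{sec:tests}

If $\Theta$ is symmetric, we work in its eigenbasis. The coordinates of $X$ are then independent scalar processes with drifts $\lambda_i$ and initial values $y_i$, where $\sum_iy_i^2\le c_0d$. In particular,
\begin{equation}\label{eq:mean}
\E|X_t|^2=\sum_{i=1}^d\left(y_i^2e^{2\lambda_it}+v(\lambda_i,t)\right).
\end{equation}
We use the Carbery--Wright inequality \cite{CW}: a nonzero polynomial $Q$ of degree at most two in finitely many jointly Gaussian variables satisfies, with an absolute constant,
\begin{equation}\label{eq:CW}
\P(|Q|\le\tau)\le C\tau^{1/2}(\E Q^2)^{-1/4},\quad\tau>0 .
\end{equation}

\subsection{Test statistic}

Let $x_*=2.0287\ldots$ maximize $x\sin x$ on $[0,\pi]$, so that $\tan x_*=-x_*$. Put $\phi_*=x_*-\pi/2$ and $k=\ell/\pi$. Then
\begin{equation}\label{eq:const}
\tan\phi_*=1/x_*,\qquad 2\kappa\ell=kx_*\cos\phi_*,\qquad e^{k(x_*-\phi_*)}=e^{k\pi/2}=\sqrt d .
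\end{equation}
Let $h=\pi/k$, and let $j_0$ be the least even integer with $j_0\ge\ell^2$. For a function $f$ on $(0,T]$ define
\[
\cL f=h\sum_{|j|\le j_0}(-1)^j\sech(jh)\,f\bigl(T\sech(jh)\bigr).
\]
Our statistic is
\begin{equation}\label{eq:S}
S=\cL\left(t\mapsto|X_t|^2\right).
\end{equation}
The next two lemmas show that $\cL$ suppresses the non-positive modes and retains the positive ones. We write $\hat F(\omega)=\int_\R F(y)e^{i\omega y}dy$. Since $\re\cosh(y+i\phi)=\cosh y\cos\phi$, we have
\begin{equation}\label{eq:sech}
\re\sech(y+i\phi)>0,\qquad|\sech(y+i\phi)|\le\frac{\sech y}{\cos\phi},\qquad y\in\R,\ |\phi|<\frac\pi2 .
\end{equation}

\begin{lemma}\label{l:kill}
Let $T\ge1$, and let $f$ be analytic for $\re t>0$ with $|f(t)|\le1+|t|^2$. Then $|\cL f|\le C\ell^3T^2d^{-1/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:sech}, the function $F(y)=\sech(y)f(T\sech y)$ is analytic for $|\im y|<\pi/2$ and decays exponentially in every smaller strip. Let $\cL_\infty$ be defined like $\cL$, with summation over all $j\in\mathbb Z$. The Poisson summation formula gives
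\begin{equation}\label{eq:Poisson}
\cL_\infty f=\sum_{m\in\mathbb Z}\hat F\bigl((2m+1)k\bigr).
\end{equation}
Moving the line of integration to $\im y=\pm(\pi/2-1/k)$, we get
\[
|\hat F(\omega)|\le Ck^3T^2e^{-|\omega|(\pi/2-1/k)} .
\]
Hence $|\cL_\infty f|\le C\ell^3T^2d^{-1/2}$. Finally, $|\cL f-\cL_\infty f|\le CT^2e^{-j_0h}\le CT^2d^{-9}$.
\end{proof}

\begin{lemma}\label{l:keep}
Let $T\ge1$.
\begin{enumerate}[(i)]
\item If $\lambda\ge0$, then $\cL(e^{2\lambda t})\ge0$ and $\cL v(\lambda,\cdot)\ge0$.
\item If $\lambda T\ge\kappa\ell+5\log\ell$, then $\cL v(\lambda,\cdot)\ge C^{-1}\ell^7\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ For $s>0$ the beta integral yields
\[
\gamma_s(\omega):=\int_\R e^{i\omega y}\sech^sy\,dy=\frac{2^{s-1}}{\Gamma(s)}\left|\Gamma\left(\frac{s+i\omega}2\right)\right|^2>0 .
\]
Take $f(t)=t^s$ with $s\ge0$. The terms of $\cL_\infty f$ with $j>j_0$ alternate in sign, decrease in modulus and start with a negative term. Therefore, by symmetry in $j$ and \eqref{eq:Poisson},
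\begin{equation}\label{eq:pos}
\cL(t^s)\ge\cL_\infty(t^s)\ge T^s\gamma_{s+1}(k)>0 .
\end{equation}
For $\lambda\ge0$, both $e^{2\lambda t}$ and $v(\lambda,t)$ are series in such powers with non-negative coefficients.

$(ii)$ We keep one term of the series for $v$, with index $n=\lfloor kx_*\rfloor$. Restricting the integral to $[2-1/n,2]$ shows that $\int r^n\varpi(dr)\ge2^n/(4n^2)$. So \eqref{eq:v} and \eqref{eq:pos} give
\begin{equation}\label{eq:oneterm}
\cL v(\lambda,\cdot)\ge\frac{(2\lambda T)^n}{4n^2\,n!}\,\gamma_s(k),\qquad s=n+1+2H .
\end{equation}
Let $\phi=\arctan(k/s)$. By \eqref{eq:const}, $\phi=\phi_*+O(1/k)$. Stirling's formula in the right half-plane gives
\[
\gamma_s(k)\ge C^{-1}s^{-1/2}(\cos\phi)^{1-s}e^{-k\phi}\ge C^{-1}\ell^{-1/2}(\cos\phi_*)^{-n}e^{-k\phi_*}.
\]
Also $2\lambda T\ge(n+10\log\ell)\cos\phi_*$ by \eqref{eq:const}, whence
\[
\frac{(2\lambda T)^n}{n!}\ge C^{-1}\ell^{-1/2}\,\ell^{10}e^n(\cos\phi_*)^n .
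\]
Substituting into \eqref{eq:oneterm} and using $e^{n-k\phi_*}\ge e^{-1}\sqrt d$ completes the proof.
\end{proof}

\subsection{Testing $H_0\colon\lambda(\Theta)\le0$ against $H_1\colon\lambda(\Theta)\ge\theta_0$ for symmetric $\Theta$}

\begin{algorithm}\label{alg:1}
\leavevmode
\begin{enumerate}
\item Put $T=(\kappa\ell+5\log\ell)/\theta_0$, and record $|X_t|$ at the times $T\sech(jh)$, $0\le j\le j_0$.
\item Compute $S$ from \eqref{eq:S}.
\item Reject $H_0$ if and only if $|S|>\ell^6\sqrt d$.
\end{enumerate}
\end{algorithm}

The algorithm uses neither $H$ nor $x_0$.

\begin{theorem}\label{th:up1}
The risk of Algorithm \ref{alg:1} for the classes $\cS_{\le0}$ and $\cS_{\ge\theta_0}$ is at most $C\ell^{-1/2}$.
\end{theorem}

\begin{proof}
For $\lambda\le0$, Lemma \ref{l:kill} applies to $e^{2\lambda t}$ and, by \eqref{eq:v}, to $v(\lambda,t)$. In view of \eqref{eq:mean}, the modes with $\lambda_i\le0$ contribute at most $C\ell^5\sqrt d$ to $\E S$ in absolute value.

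Under $H_0$ we have, for $t\le T$,
\[
\var|X_t|^2=\sum_i\left(2v(\lambda_i,t)^2+4y_i^2e^{2\lambda_it}v(\lambda_i,t)\right)\le C\ell^4d .
\]
Since $h\sum_j\sech(jh)\le C$, it follows that $\E S^2\le C\ell^{10}d$. The probability of rejection is thus at most $C\ell^{-2}$.

Under $H_1$, Lemma \ref{l:keep} gives $\E S\ge C^{-1}\ell^7\sqrt d-C\ell^5\sqrt d$. By \eqref{eq:CW}, the probability of acceptance is at most $C\ell^{-1/2}$.
\end{proof}

\subsection{Testing $H_0\colon\Theta\in\mathcal D$ against $H_1\colon\Theta\in\mathcal U$}

The following is the vector form of the test from \cite{KMR}.

\begin{algorithm}\label{alg:2}
Put $T=(\ell/2+9\log\ell)/\theta_0$. Reject $H_0$ if and only if $|X_T|>\ell^5\sqrt d$.
\end{algorithm}

\begin{theorem}\label{th:up2}
The risk of Algorithm \ref{alg:2} is at most $C/\ell$, both for the classes $\mathcal D,\mathcal U$ and for the classes $\cS_{\le0},\cS_{\ge\theta_0}$.
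\end{theorem}

\begin{proof}
If $\Theta\in\mathcal D$, then $\|e^{\Theta t}\|\le1$, and \eqref{eq:sol} gives
\[
\E|X_T|\le|x_0|+\sqrt d\,T^H(1+\ell^2T)\le C\ell^4\sqrt d .
\]
Markov's inequality bounds the error of the first kind.

If $\Theta\in\mathcal U$, choose a unit vector $w\in\mathbb C^d$ with $w^\top\Theta=\lambda w^\top$, where $\re\lambda\ge\theta_0$ and $|\lambda|\le\ell^2$. By independence of the coordinates of $B^H$ and Lemma \ref{l:repr}\,$(ii)$,
\[
\left(\E|w^\top(X_T-\E X_T)|^2\right)^{1/2}\ge C^{-1}T^{H-1}\frac{|e^{\lambda T}-1|}{|\lambda|}\ge C^{-1}\ell^6\sqrt d .
\]
The real or the imaginary part of $w^\top X_T$ is therefore a normal variable with standard deviation at least $C^{-1}\ell^6\sqrt d$. Hence $\P(|X_T|\le\ell^5\sqrt d)\le C/\ell$.

For symmetric matrices the same bounds hold without any restriction on the norm, because $v(\lambda,T)$ increases in $\lambda$.
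\end{proof}

\subsection{Testing $H_0\colon\lambda(\Theta)\ge0$ against $H_1\colon\lambda(\Theta)\le-\theta_0$ for symmetric $\Theta$}

In this subsection $H$ is known and the trajectory is observed continuously.

\begin{algorithm}\label{alg:3}
Let $I_1=[T/3,2T/3]$ and $I_2=[2T/3,T]$. Compute
\[
\tilde S=\left|\int_{I_2}X_t\,dt\right|^2-\left|\int_{I_1}X_t\,dt\right|^2 .
\]
Reject $H_0$ if and only if $|\tilde S|\le d^{1/4}T^{1+2H}$.
\end{algorithm}

\begin{theorem}\label{th:up3}
For $T\ge d^{1/4}$, the risk of Algorithm \ref{alg:3} for the classes $\cS_{\ge0}$ and $\cS_{\le-\theta_0}$ is at most $C(d^{1/4}/T)^{1/2}$.
\end{theorem}

\begin{proof}
Under $H_1$, write $X_t=Z_t+e^{\Theta t}(x_0-Z_0)$, where $Z$ is the stationary solution \cite{CKM}. Its coordinates are independent centered Gaussian processes with variances $H\Gamma(2H)|\lambda_i|^{-2H}\le C$. By the Langevin equation, $\lambda_i\int_{I_j}Z^i_t\,dt$ is the increment of $Z^i-B^{H,i}$ over $I_j$. Hence $\var\int_{I_j}Z_t^i\,dt\le CT^{2H}$.

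The statistic $\tilde S$ computed from $Z$ has mean zero by stationarity, and its variance is at most $CdT^{4H}$. Replacing $Z$ by $X$ changes it by at most $CdT^He^{-\theta_0T/3}\le C$ in mean absolute value. Thus $\E|\tilde S|\le C\sqrt d\,T^{2H}$, and the error probability is at most $Cd^{1/4}/T$.

Under $H_0$, let $Y$ be a coordinate with drift $\lambda\ge0$, and put $\eta_\pm=\int_{I_2}Y_t\,dt\pm\int_{I_1}Y_t\,dt$. The coordinates are independent and the pair $(\eta_+,\eta_-)$ is Gaussian, so
\[
\var\tilde S\ge\var(\eta_+\eta_-)\ge\var\eta_+\var\eta_- .
\]
The function $g_\lambda(t)=\int_0^te^{\lambda s}ds$ is non-negative and has derivative at least $1$. Hence $\int_{I_2}g_\lambda\pm\int_{I_1}g_\lambda\ge T^2/9$, and Lemma \ref{l:repr}\,$(ii)$ gives $\var\eta_\pm\ge C^{-1}T^{2+2H}$. It remains to apply \eqref{eq:CW}.
\end{proof}

\begin{remark}
For symmetric $\Theta$, Algorithms \ref{alg:1} and \ref{alg:3} together test $\lambda(\Theta)=0$ against the two-sided alternative $|\lambda(\Theta)|\ge\theta_0$, with vanishing risk when $T/d^{1/4}\to\infty$. The proof of Theorem \ref{th:low3}\,$(i)$ shows that this order cannot be improved.
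\end{remark}

\section{Optimality of the tests}\label{sec:opt}

If two priors are supported on the two classes, then $\cR_T$ is at least one minus the total variation distance $\TV$ between the resulting laws of the trajectory. We make two reductions.

First, $\theta_0^HX_{t/\theta_0}$ solves an equation of the form \eqref{eq:sde} with drift $\Theta/\theta_0$, so we take $\theta_0=1$. All matrices below have norm $O(\ell)$, so the norm constraints in $\mathcal D$ and $\mathcal U$ survive this scaling.

Second, choose the first axis along $x_0$ and use matrices of the form $(-1)\oplus\Theta'$. The first coordinate then carries no information, and the other $d-1$ coordinates start at zero. Replacing $d$ by $d-1$ changes $\ell$ by $o(1)$, which affects only the constants below. So we take $x_0=0$.

\subsection{Matching of covariance operators}\label{ss:match}

Let $Jf(t)=\int_0^tf(s)\,ds$ on $L^2[0,T]$. For an $r\times r$ matrix $A$, put $M_A=(I-A\otimes J)^{-1}$. The solution with drift $A$ is $M_AB^H$. For a scalar $\lambda$ we have $M_\lambda=I+\lambda N_\lambda$, where $N_\lambda=JM_\lambda$ is the convolution with $e^{\lambda u}$.

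A scalar fractional Brownian motion on $[0,T]$ can be written as $\int_0^tK_H(t,s)\,dW_s$, where $W$ is a Wiener process. The integral operator $K_H$ is an isomorphism of $L^2[0,T]$ onto the image of $L^2[0,T]$ under the Riemann--Liouville integral $I_{0+}^{H+1/2}$ \cite[Theorem 2.1]{DU}. That is,
\begin{equation}\label{eq:V}
K_H=I_{0+}^{H+1/2}V,\qquad\|V\|+\|V^{-1}\|\le C .
\end{equation}
The bound does not depend on $T$, because both kernels are homogeneous of degree $H-1/2$. For an operator $G$, write $\tilde G=V^{-1}GV$, with $V$ acting coordinatewise. Put
\[
R_A=\tilde M_A\tilde M_A^* .
\]
By Lemma \ref{l:repr}, this is the covariance operator of the solution in coordinates where the noise has covariance $I$. In particular, $R_0=I$, and $R_1$ corresponds to the scalar drift $1$. For a covariance operator $R$ with blocks $R_{ij}$, $1\le i,j\le r$, define
\[
\Delta(R)=\sum_{i=1}^r(R_{ii}-I),\qquad\cJ(R)=\tr(R+R^{-1}-2I),
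\]
and abbreviate $\Delta_A=\Delta(R_A)$. We write $\hs{\cdot}$ for the Hilbert--Schmidt norm and $\cN(\Sigma)$ for the centered normal law with covariance $\Sigma$.

The next lemma says that one unstable mode can be hidden by matching sums of covariance operators. In it, $O$ is a Haar distributed orthogonal matrix and $\xi$ is an independent standard normal variable.

\begin{lemma}\label{l:match}
Let $1\le T\le\ell/2-30\log\ell$. Let $A_w$, $w\in[0,\ell]$, be a Borel family of block-diagonal matrices, each with at most $C\ell^{-50}d$ blocks. Assume that every block is dissipative, of size at most $C\ell^2$ and of norm at most $C\ell$, and that
\begin{equation}\label{eq:match}
\sup_{0\le w\le\ell}\hs{\Delta_{A_w}-\Delta_{A_0}-w(R_1-I)}=o(\sqrt d).
\end{equation}
Then the laws of the trajectory under the priors
\[
O(A_{\min(\xi^2,\ell)}\oplus0)O^\top\qquad\text{and}\qquad O(1\oplus A_0\oplus0)O^\top
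\]
are at total variation distance $o(1)$. Here the zero blocks complete the size to $d$.
\end{lemma}

\begin{proof}
The distance between two laws on $C([0,T];\R^d)$ is the supremum of the distances between their finite-dimensional distributions. Conjugating the drift by $O$ amounts, in law, to multiplying the trajectory by $O$. By Lemma \ref{l:repr}\,$(i)$, it therefore suffices to compare the randomly rotated Gaussian samples obtained by compressing all covariances to a finite-dimensional space $\cE\subset L^2[0,T]$. The bounds below are uniform in $\cE$, and a superscript $\cE$ denotes compression.

By Lemma \ref{l:op}\,$(i)$, the covariance of each block satisfies $\cJ\le C\ell^6$. The error in Lemma \ref{l:many} is thus at most $C\ell^{-50+36+8+2}=o(1)$. Under the first prior, that lemma replaces the law of the sample by the mixture over $\xi$ of $\cN(\Sigma_\xi)^{\otimes d}$, where
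\[
\Sigma_\xi=I+d^{-1}\Delta^\cE_{A_{\xi^2}} .
\]
Here and below we discard the event $\xi^2>\ell$, which has probability $o(1)$.

Now consider the second prior. Let $\Lambda$ be the largest eigenvalue of $R_1^\cE$, with unit eigenvector $\mathbf e$. By Lemma \ref{l:op}\,$(iii)$, $\Lambda\le C\ell^{-60}d$, and the restriction of $R_1^\cE$ to $\mathbf e^\perp$ satisfies $\cJ\le C\ell^4$. Apply Lemma \ref{l:spike} to the unstable coordinate together with the coordinates of the zero block. Then, given $\xi$, apply Lemma \ref{l:many} to add the blocks of $A_0$. Up to $o(1)$, we obtain the mixture of $\cN(\Sigma'_\xi)^{\otimes d}$, where
\[
\Sigma_\xi'=I+d^{-1}\left(\Delta^\cE_{A_0}+\xi^2\Lambda\,\mathbf e\otimes\mathbf e\right).
\]
By \eqref{eq:J}, $\hs{\Lambda\,\mathbf e\otimes\mathbf e-(R_1^\cE-I)}\le C\ell^4$. So \eqref{eq:match} gives $\hs{\Sigma_\xi-\Sigma'_\xi}=o(d^{-1/2})$, uniformly for $\xi^2\le\ell$. Both operators tend to $I$ in norm. The Kullback--Leibler divergence between the two product laws is therefore at most $Cd\hs{\Sigma_\xi-\Sigma'_\xi}^2=o(1)$. Pinsker's inequality finishes the proof.
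\end{proof}

\subsection{Symmetric case}

The following lemma is the converse to Lemmas \ref{l:kill} and \ref{l:keep}.

\begin{lemma}\label{l:approx}
Let $T=\kappa\ell-30\log\ell$. There is a signed measure $\nu$ on $[-\ell,0]$, of total variation at most $C\ell^{-57}d$, such that
\[
\left|e^t-\int\lambda^pe^{\lambda t}\,\nu(d\lambda)\right|\le C\ell^{-59}\sqrt d,\qquad p=1,2,3,\quad0\le t\le2T .
\]
\end{lemma}

\begin{proof}
Put $U=2T+2$ and $F(y)=e^{U\sech y}-1$. By \eqref{eq:const}, $U/\cos\phi_*\le kx_*-60\log\ell+2$. Move the line of integration to $\im y=\pm\phi_*$, and use \eqref{eq:sech} and $|e^z-1|\le|z|e^{|z|}$. This gives
\[
|\hat F(\omega)|\le C\ell^{-59}e^{kx_*-|\omega|\phi_*}.
\]
Consider the even entire function $F_0(y)=\pi^{-1}\int_0^k\hat F(\omega)\cos(\omega y)\,d\omega$, and put $\beta=\pi/2+1/k$. Fourier inversion and \eqref{eq:const} yield
\begin{align}
|F(y)-F_0(y)|&\le C\ell^{-59}\sqrt d,&&y\in\R,\label{eq:high}\\
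|F_0(y)|&\le C\ell^{-59}e^{k(x_*-\phi_*+\pi/2)}=C\ell^{-59}d,&&|\im y|\le\beta .\label{eq:low}
\end{align}

We next turn $F_0$ into a Laplace transform. The function $\cosh$ maps the strip $|\im y|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$ and identifies only $y$ with $-y$. Hence $F_0=\Psi\circ\cosh$, with $\Psi$ analytic on this slit plane. If $w=\cosh(y+i\phi)$ with $y$ real and $\beta<|\phi|<\pi$, then
\[
\re w<\cosh y\cos\beta\le\max(1,|w|)\cos\beta .
\]
Such a point lies outside both the sector $|\arg w|\le\beta$ and the disc $|w|\le\sin(1/k)$. So the bound \eqref{eq:low} holds for $\Psi$ on this sector and on this disc. By the Schwarz lemma, $g(z)=\Psi(U/z)-\Psi(0)$ satisfies
\[
|g(z)|\le C\ell^{-59}d\,\min(1,kU/|z|)\le C\ell^{-58}d\,|z|^{-1/2},\qquad|\arg z|\le\beta .
\]
Let $\mathcal C$ be the boundary of the sector, oriented upwards, and put
\[
\psi(x)=\frac1{2\pi i}\int_{\mathcal C}e^{xz}g(z)\,dz,\qquad x>0 .
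\]
This function is real. Since $\re z=-|z|\sin(1/k)$ on $\mathcal C$, we have $|\psi(x)|\le C\ell^{-57}d\,x^{-1/2}$. By Fubini's theorem and Cauchy's formula, for $s>0$,
\[
\int_0^\infty e^{-xs}\psi(x)\,dx=\frac1{2\pi i}\int_{\mathcal C}\frac{g(z)}{s-z}\,dz=g(s).
\]
Together with \eqref{eq:high} at $s=U\sech y$, this shows that
\[
e^s=1+\Psi(0)+\int_0^\infty e^{-xs}\psi(x)\,dx+\varepsilon(s),\qquad|\varepsilon(s)|\le C\ell^{-59}\sqrt d,\quad0<s\le U .
\]

Fix a smooth $\chi\ge0$ supported in $[1,2]$ with $\int\chi(u)e^udu=1$. Put $s=t+u$, integrate against $\chi(u)\,du$, and differentiate $p$ times in $t$. The constant term disappears. The error term becomes $(-1)^p\int\chi^{(p)}(s-t)\varepsilon(s)\,ds$ and keeps its order. The density $\psi(x)$ is multiplied by $\int\chi(u)e^{-xu}du\le e^{-x}$, so the part $x>\ell$ of the integral contributes at most $C$. The remaining measure, transferred by $\lambda=-x$, is the required $\nu$.
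\end{proof}

\begin{theorem}\label{th:low1}
If $\theta_0T\le\kappa\ell-30\log\ell$, then $\cR_T(\cS_{\le0},\cS_{\ge\theta_0})\to1$.
\end{theorem}

\begin{proof}
By monotonicity, we may take $T=\kappa\ell-30\log\ell$. Let $\nu$ be given by Lemma \ref{l:approx}. Lemma \ref{l:op}\,$(iv)$, applied to $\delta_1-\nu$, gives
\[
\hs{R_1-I-\int(R_\lambda-I)\,\nu(d\lambda)}\le C\ell^{-56}\sqrt d .
\]
For $w\in[0,\ell]$, the measure $\nu_w=\ell|\nu|+w\nu$ is non-negative and has mass at most $C\ell^{-56}d$. Let $A_w$ be the diagonal matrix with ordered entries in $[-\ell,0]$, exactly $\lfloor\nu_w([-\ell,\lambda])\rfloor$ of which are at most $\lambda$, for each $\lambda$. Since $R_\lambda-I=-\int_\lambda^0\partial_uR_u\,du$, Lemma \ref{l:op}\,$(ii)$ yields
\[
\hs{\Delta_{A_w}-\int(R_\lambda-I)\,\nu_w(d\lambda)}\le\int_{-\ell}^0\hs{\partial_uR_u}du\le C\ell^2 .
\]
As $\nu_w-\nu_0=w\nu$, condition \eqref{eq:match} holds. The two priors of Lemma \ref{l:match} are supported on $\cS_{\le0}$ and $\cS_{\ge1}$.
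\end{proof}

\begin{remark}\label{rem:one}
Suppose that only $X_T$ is observed, with $T\ge1$ and $e^{2T}=o(d)$. Take the prior $O(1\oplus(-I))O^\top$. By \eqref{eq:v}, $v(1,T)=e^{2T}v(-1,T)$. So Lemma \ref{l:spike} with $\cE=\R$ shows that the law of $X_T$ is within $o(1)$ of the mixture of
\[
\cN\bigl(v(-1,T)(1+e^{2T}\xi^2/d)\bigr)^{\otimes d}.
\]
Moreover, $v(0,T)/v(-1,T)\ge1/\int e^{-r}\varpi(dr)>1$. With probability tending to one, the displayed law is therefore that of $X_T$ for some $\Theta=\lambda I$ with $\lambda\in[-1,0]$. In view of Theorem \ref{th:up2}, the sharp constant for one-point tests in the symmetric problem is $1/2$. They need an observation period longer than the optimal one by the asymptotic factor $1/(2\kappa)=1.726\ldots$
\end{remark}

\subsection{Dissipative case}

\begin{theorem}\label{th:low2}
If $\theta_0T\le\ell/2-30\log\ell$, then $\cR_T(\mathcal D,\mathcal U)\to1$.
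\end{theorem}

\begin{proof}
Take $T=\ell/2-30\log\ell$. We build a dissipative block whose response on $[0,T]$ is close to a small multiple of $e^t$.

Let $\mu=1+1/T$, and extend $e^{\mu u}$ periodically from $[-1,T+1)$. Convolve the result with the centered normal density of variance $1/(2\ell)$, and multiply by $e^{-\mu^2/(4\ell)}$. On $[0,T]$ the new function differs from $e^{\mu u}$ by at most $Ce^{T-\ell}$. Its Fourier coefficient at the frequency $\omega_j=2\pi j/(T+2)$ is at most $CT^{-1}e^Te^{-\omega_j^2/(4\ell)}$ in modulus. Dropping the frequencies with $|\omega_j|>2\ell$ costs a further $Ce^{T-\ell}$. We obtain a sum $p(u)=\sum_ja_j\cos(\omega_ju+\vartheta_j)$ of at most $C\ell^2$ terms, with
\begin{equation}\label{eq:trig}
a_j\ge0,\qquad\sum_ja_j\le Ce^T\sqrt\ell,\qquad\sup_{0\le u\le T}|e^{-u/T}p(u)-e^u|\le1 .
\end{equation}

Put $\sigma=e^{-T}\ell^{-2}$. Let $\Xi$ be the direct sum of the matrices $\omega_j\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Let the vectors $\mathbf b$ and $\mathbf c$ consist of the pieces $\sqrt{\sigma a_j}(\cos\vartheta_j,\sin\vartheta_j)$ and $\sqrt{\sigma a_j}(1,0)$, respectively. Then $\mathbf c^\top e^{\Xi u}\mathbf b=\sigma p(u)$ and $|\mathbf b|^2=|\mathbf c|^2\le1/T$. For $\alpha,\beta\in\{0,1\}$, define
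\[
A^{\alpha\beta}=\begin{pmatrix}-1&0&0\\ \alpha\mathbf b&\Xi-T^{-1}I&0\\0&\beta\mathbf c^\top&-1\end{pmatrix}.
\]
These matrices have size at most $C\ell^2$ and norm at most $C\ell$. They are dissipative, because their quadratic forms at $(x,y,z)$ are at most
\[
-x^2-T^{-1}|y|^2-z^2+T^{-1/2}|y|(|x|+|z|)\le0 .
\]

For an $r\times r$ matrix $A$, we have $\Delta_A=\sum_{i,j}\tilde M_{ij}\tilde M_{ij}^*-rI$, where $M_{ij}$ are the $r^2$ entries of $M_A$. For $A=A^{\alpha\beta}$, only the lower left entry depends on both $\alpha$ and $\beta$. Solving the triangular system shows that it equals $\alpha\beta G$. Here $G=JM_{-1}^2K$, and $K$ is the convolution with $\sigma e^{-u/T}p(u)$. Consequently,
\begin{equation}\label{eq:mixed}
\Delta_{A^{11}}+\Delta_{A^{00}}-\Delta_{A^{10}}-\Delta_{A^{01}}=\tilde G\tilde G^* .
\end{equation}
By \eqref{eq:trig}, $\hs{\sigma^{-1}K-N_1}\le T$. We also have $\|JM_{-1}\|\le1$, $\|M_{-1}\|\le2$, $\hs J\le T$, and the identity
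\[
4JM_{-1}^2N_1=N_1-J(I-J)M_{-1}^2 .
\]
Hence $\hs{4\sigma^{-1}G-N_1}\le CT$. Since $\hs{N_1}\le e^T$ and $R_1-I=\tilde N_1+\tilde N_1^*+\tilde N_1\tilde N_1^*$, we get
\begin{equation}\label{eq:GG}
\hs{16\sigma^{-2}\tilde G\tilde G^*-(R_1-I)}\le CTe^T,\qquad\hs{\tilde G\tilde G^*}\le C .
\end{equation}

Put $n_w=\lfloor16w/\sigma^2\rfloor$. Let $A_w$ consist of $n_w$ copies of each of $A^{11},A^{00}$ and $n_\ell-n_w$ copies of each of $A^{10},A^{01}$. It has $2n_\ell\le32\ell^{-55}d$ blocks. By \eqref{eq:mixed} and \eqref{eq:GG}, the left-hand side of \eqref{eq:match} is at most $C\ell^2e^T=o(\sqrt d)$. Lemma \ref{l:match} applies, and its priors are supported on $\mathcal D$ and $\mathcal U$.
\end{proof}

\subsection{Strict stability and estimation of the largest eigenvalue}

\begin{theorem}\label{th:low3}
\leavevmode
\begin{enumerate}[(i)]
\item If $T=o(d^{1/4})$, then $\cR_T(\cS_{\ge0},\cS_{\le-\theta_0})\to1$.
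\item There is $\eta\in(0,1/2]$, depending only on $H$, such that for $T=o(d)$
\[
\cR_T\left(\{-\theta_0I\},\ \{-\theta_0(I-\eta uu^\top):|u|=1\}\right)\to1 .
\]
In particular, no estimator of $\lambda(\Theta)$ is then uniformly consistent on $\cS_{\le-\theta_0/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $T\ge1$. Compare $-I$ with the prior $O(\lambda\oplus(-I))O^\top$. As in Lemma \ref{l:match}, compress to a finite-dimensional space $\cE$, and then multiply every row by $(R_{-1}^\cE)^{-1/2}$. Under $-I$ the sample becomes standard normal. Under the prior it is a random rotation of a sample with one non-standard row.

$(i)$ Take $\lambda=0$. This row has covariance $(R_{-1}^\cE)^{-1}$, for which $\cJ\le CT^2$ by Lemma \ref{l:op}\,$(i)$. Lemma \ref{l:one}\,$(i)$ bounds the distance by $e^{-u}+CuT^2/\sqrt d$ for every $u\ge1$. Let first $d$ and then $u$ tend to infinity.

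$(ii)$ Take $\lambda=-1+\eta$. Then $M_\lambda=M_{-1}(I+\eta N_\lambda)$, with $\|N_\lambda\|\le2$ and $\hs{N_\lambda}^2\le T$. For small $\eta$ we thus have
\[
R_\lambda=\tilde M_{-1}(I+D_0)\tilde M_{-1}^*,\qquad\|D_0\|\le1/2,\quad\hs{D_0}^2\le CT .
\]
Let $P_\cE$ be the orthogonal projection onto $\cE$, and put $G=(R_{-1}^\cE)^{-1/2}P_\cE\tilde M_{-1}$, so that $GG^*=I$. The non-standard row has covariance $I+D$, where $D=GD_0G^*$ obeys the same two bounds. A Gaussian integration shows that the second moment of the likelihood ratio equals
\[
\E\det(I-O_{11}^2D^2)^{-1/2}\le\E\exp(CT\,O_{11}^2)\le(1-2CT/d)^{-1/2}\to1 .
\]
The last inequality holds because the even moments of $O_{11}$ do not exceed those of $\cN(1/d)$. Hence the total variation distance tends to zero.
\end{proof}

\section{Appendix}

\subsection{Covariance operators of the fractional Ornstein--Uhlenbeck process}

We use the notation of Subsection \ref{ss:match}. Passing to eigenvalues, we see that
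\begin{equation}\label{eq:J}
\cJ(R)\le b\quad\text{implies}\quad\|R\|\le b+2,\quad\|R^{-1}\|\le b+2,\quad\hs{R-I}\le b+1 .
\end{equation}

\begin{lemma}\label{l:repr}
\leavevmode
\begin{enumerate}[(i)]
\item Given $t_1,\dots,t_p\in(0,T]$, let $\cE$ be the span of the functions $K_H(t_j,\cdot)$. Let $(Y_1,\dots,Y_r)\in\cE^r$ be centered normal with covariance $R_A^\cE$, the compression of $R_A$ to $\cE^r$. Then the arrays $\bigl((M_AB^H)^i_{t_j}\bigr)_{i,j}$ and $\bigl(\langle Y_i,K_H(t_j,\cdot)\rangle\bigr)_{i,j}$ have the same law.
\item Let $B^H$ be scalar, $\lambda\in\mathbb C$, and $g_\lambda(t)=\int_0^te^{\lambda s}ds$. For every finite signed measure $\mu$ on $[0,T]$,
\[
\left(\E\left|\int M_\lambda B^H\,d\mu\right|^2\right)^{1/2}\ge C^{-1}T^{H-1}\left|\int g_\lambda\,d\mu\right| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Convolutions commute with $I_{0+}^{H+1/2}$, so \eqref{eq:V} gives $M_AK_H=K_H\tilde M_A$. The covariance operator of $M_AB^H$ is therefore $K_HR_AK_H^*$. This is the claim, since the covariance functions are continuous.

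$(ii)$ By the Wiener isometry, the left-hand side is at least $|\int M_\lambda K_Hf\,d\mu|/\|f\|$ for every nonzero $f\in L^2[0,T]$. Take $f=V^{-1}\bigl(t^{1/2-H}\bigr)/\Gamma(3/2-H)$. Then $K_Hf(t)=t$, $M_\lambda K_Hf=g_\lambda$ and $\|f\|\le CT^{1-H}$.
\end{proof}

\begin{lemma}\label{l:op}
Let $T\ge1$, and let $\cE\subset L^2[0,T]$ be finite-dimensional.
\begin{enumerate}[(i)]
\item If $A$ is a dissipative $r\times r$ matrix, then $\cJ(R_A^\cE)\le Cr\|A\|^2T^2$.
\item If $\lambda\le0$, then $\hs{\partial_\lambda R_\lambda}\le CT$.
\item The largest eigenvalue of $R_1^\cE$ is at most $Ce^{2T}$. The restriction of $R_1^\cE$ to the orthogonal complement of a corresponding eigenvector satisfies $\cJ\le CT^4$.
\item Let $\mu$ be a compactly supported signed measure with $|\int\lambda^pe^{\lambda t}\mu(d\lambda)|\le\delta$ for $p=1,2,3$ and $0\le t\le2T$. Then $\hs{\int(R_\lambda-I)\,\mu(d\lambda)}\le CT^3\delta$.
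\end{enumerate}
\end{lemma}

\begin{proof}
The map $G\mapsto\tilde G$ changes the operator and Hilbert--Schmidt norms by at most a constant factor. We also use a consequence of the min-max principle. If $R-I$ is compact, and $f$ vanishes at $1$, decreases on $(0,1]$ and increases on $[1,\infty)$, then compression does not increase $\tr f(R)$.

$(i)$ The operators $M_A-I$ and $M_A^{-1}-I$ are convolutions with $Ae^{Au}$ and $-A$. Their Hilbert--Schmidt norms are at most $\sqrt r\|A\|T$. It remains to note that $\cJ(R_A)=\hs{\tilde M_A-(\tilde M_A^{-1})^*}^2$.

$(ii)$ Use $\partial_\lambda M_\lambda=JM_\lambda^2$, $\|M_\lambda\|\le2$ and $\hs J\le T$.

$(iii)$ We have
\[
N_1f(t)=e^t\int_0^Te^{-s}f(s)\,ds-\int_t^Te^{t-s}f(s)\,ds .
\]
So $M_1$ is the sum of a rank one operator of norm at most $e^T$ and an operator of norm at most $2$. This proves the first claim, and shows that all other eigenvalues $c$ of $R_1^\cE$ are at most $C$. For these, $c+1/c-2\le C(1/c-1)^2$. The sum of $(1/c-1)^2$ is at most $\hs{R_1^{-1}-I}^2\le CT^4$, because $R_1^{-1}=(I-\tilde J)^*(I-\tilde J)$.

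$(iv)$ From $N_\lambda=J+\lambda JN_\lambda$ we obtain
\[
R_\lambda-I=\lambda\tilde N_\lambda+\lambda\tilde N_\lambda^*+\lambda^2\tilde J\tilde N_\lambda^*+\lambda^3\tilde J\tilde N_\lambda\tilde N_\lambda^* .
\]
For $p=1,2$, the operator $\int\lambda^pN_\lambda\,\mu(d\lambda)$ is a convolution with a function bounded by $\delta$. Its Hilbert--Schmidt norm is at most $T\delta$. Next, $N_\lambda=\int_0^Te^{\lambda u}\tau_u\,du$, where $\tau_u$ is the right shift by $u$, a contraction. Hence
\[
\int\lambda^3\tilde N_\lambda\tilde N_\lambda^*\,\mu(d\lambda)=\int_0^T\!\!\int_0^T\left(\int\lambda^3e^{\lambda(u+u')}\mu(d\lambda)\right)\tilde\tau_u\tilde\tau_{u'}^*\,du\,du'
\]
has operator norm at most $CT^2\delta$. Since $\hs{\tilde J}\le CT$, the claim follows.
\end{proof}

\subsection{Randomly rotated Gaussian samples}

Let $\cE$ be a finite-dimensional Euclidean space. An element of $\cE^n$ is viewed as a sample with $n$ rows. If $Y$ has law $P$, we denote by $\rot P$ the law of $OY$, where $O$ is an independent Haar orthogonal $n\times n$ matrix. This operation does not increase total variation distances, fixes the laws $\cN(\Sigma)^{\otimes n}$, and satisfies $\rot{P\otimes P'}=\rot{\rot P\otimes P'}$. All constants in this subsection are absolute. In particular, they do not depend on $\dim\cE$.

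\begin{lemma}\label{l:one}
Let $R$ be a covariance on $\cE^r$ with $\cJ(R)\le b$, where $b\ge1$. Let $n\ge\max(r,3)$ and $P=\rot{\cN(R)\otimes\cN(I)^{\otimes(n-r)}}$. Then
\begin{enumerate}[(i)]
\item $\TV\bigl(P,\cN(I)^{\otimes n}\bigr)\le e^{-u}+Cubr/\sqrt n$ for every $u\ge1$;
\item $\TV\bigl(P,\cN(I+\Delta(R)/n)^{\otimes n}\bigr)\le C(br\log n)^2/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case $(ii)$ take $u=2\log n$. Put $a=5bu$. Both claims are trivial if $ar>\sqrt n$, so assume that $ar\le\sqrt n$. Densities and norms $\|\cdot\|_p$ refer to the standard normal law. Let $q$ be the density of $\cN(R)$, regarded as a function of the first $r$ rows. The density of $P$ is $\Pi q$, where $\Pi$ denotes averaging over $O$. The operator $\Pi$ is a contraction in $L^1$. In $L^2$ it is an orthogonal projection that preserves each Wiener chaos.

Let $\delta_j$ be the eigenvalues of $D=R-I$. Under $\cN(R)$,
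\[
\log q=\tfrac12\sum_j\delta_j(z_j^2-1)+\tfrac12\sum_j\bigl(\delta_j-\log(1+\delta_j)\bigr)
\]
with independent standard normal $z_j$. The second term is at most $b/2$. By Bernstein's inequality for Gaussian quadratic forms, the first term exceeds $\hs D\sqrt u+\|D\|u$ with probability at most $e^{-u}$. So, by \eqref{eq:J}, the truncated function $\bar q=q\mathbf 1\{q\le e^a\}$ satisfies $\|q-\bar q\|_1\le e^{-u}$.

Let $q_j$ be the component of $\bar q$ in the $j$th chaos. The odd components vanish, and $|q_0-1|\le e^{-u}$. Nelson's hypercontractivity theorem \cite{Nelson} gives
\[
\sum_j\rho^j\|q_j\|_2^2\le\|\bar q\|_{1+\rho}^2\le e^{2a\rho},\qquad0\le\rho\le1 .
\]
Use this bound at the point $1/a$ when $\rho\le1/a$, and at $\rho$ itself otherwise. We get
\begin{equation}\label{eq:tail}
\sum_{j\ge m}\rho^j\|q_j\|_2^2\le e^2(a\rho)^me^{2a\rho},\qquad m=2,4 .
\end{equation}

Now let $\rho$ be the operator norm of the upper left $r\times r$ corner of $O$. For a standard normal sample $Y$ and a given $O$, the cross-covariance between the first $r$ rows of $Y$ and of $OY$ has norm $\rho$. Consequently,
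\[
\|\Pi q_j\|_2^2=\E\,q_j(Y)q_j(OY)\le\|q_j\|_2^2\,\E\rho^j .
\]
Bounding $\rho$ by the Hilbert--Schmidt norm of the corner, we find that $(\E\rho^p)^{1/p}\le Cr\sqrt{p/n}$ for $p\ge1$. Since $ar\le\sqrt n$, taking expectations in \eqref{eq:tail} yields
\begin{equation}\label{eq:tail2}
\Bigl\|\sum_{j\ge m}\Pi q_j\Bigr\|_2\le C\left(ar/\sqrt n\right)^{m/2},\qquad m=2,4 .
\end{equation}
The case $m=2$ proves $(i)$.

For a symmetric operator $G$, put $Q_G(y)=\frac12(\langle y,Gy\rangle-\tr G)$. These functions form the second chaos, and $\|Q_G\|_2^2=\frac12\hs G^2$. The mean of $Q_G$ under $\cN(R)$ is $\frac12\tr(DG)=\langle Q_D,Q_G\rangle$. By \eqref{eq:J}, its second moment under $\cN(R)$ is at most $Cb^2\hs G^2$. The Cauchy--Schwarz inequality on the event $\{q>e^a\}$ therefore gives $\|q_2-Q_D\|_2\le Cbe^{-u/2}=Cb/n$. Together with \eqref{eq:tail2} for $m=4$, this shows that
\[
\|\Pi q-1-\Pi Q_D\|_1\le C(br\log n)^2/n .
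\]

Write $\Delta=\Delta(R)$, so that $\hs\Delta\le2b\sqrt r\le\sqrt n/5$. Averaging over $O$ gives $\Pi Q_D(y)=\sum_{i=1}^nQ_{\Delta/n}(y_i)$. This is exactly the second chaos component of the density $q'$ of $\cN(I+\Delta/n)^{\otimes n}$. Hence
\[
\|q'-1-\Pi Q_D\|_2^2=\det(I-\Delta^2/n^2)^{-n/2}-1-\frac{\hs\Delta^2}{2n}\le\frac{C\hs\Delta^4}{n^2}.
\]
The last two displays prove $(ii)$.
\end{proof}

The error in $(ii)$ has order $1/n$ rather than $1/\sqrt n$. This allows us to repeat the replacement almost $d$ times.

\begin{lemma}\label{l:many}
Consider a centered normal sample with $d$ rows, made of the following independent parts:
\begin{itemize}
\item $n_0\ge d/2$ independent rows with covariance $\Sigma$, where $\hs{\Sigma-I}\le1/4$;
\item $m$ blocks of at most $r$ rows each, with covariances $R^{(i)}$ such that $\cJ(R^{(i)})\le b$, where $b\ge1$.
\end{itemize}
Let $P$ be its law, and let $\bar\Sigma=I+d^{-1}\bigl(n_0(\Sigma-I)+\sum_i\Delta(R^{(i)})\bigr)$ be the average covariance of its rows. Then
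\[
\TV\bigl(\rot P,\cN(\bar\Sigma)^{\otimes d}\bigr)\le Cmb^6r^4\ell^2/d .
\]
\end{lemma}

\begin{proof}
We may assume that $mbr\le d/16$. We merge the blocks with the i.i.d.\ rows one at a time. At each stage, the covariance $\Sigma'$ of the i.i.d.\ rows is the average over the rows merged so far. By \eqref{eq:J},
\[
\hs{\Sigma'-I}\le1/4+2mb\sqrt r/n_0\le1/2 .
\]
Multiply the i.i.d.\ rows and the rows of the next block by $(\Sigma')^{-1/2}$. The block then has a covariance $R'$ with
\[
\cJ(R')\le\|(R')^{-1}\|\hs{R'-I}^2\le Cb^3r .
\]
By Lemma \ref{l:one}\,$(ii)$, a random rotation of these rows makes them i.i.d.\ with their average covariance, up to an error $C(b^3r^2\ell)^2/d$. Summing the $m$ errors gives the result.
\end{proof}

The unstable coordinate has too large a covariance for Lemma \ref{l:one}. Its amplitude remains visible after rotation, and the approximating law is a mixture.

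\begin{lemma}\label{l:spike}
Let $R$ be a covariance on $\cE$ with a unit eigenvector $\mathbf e$ and corresponding eigenvalue $\Lambda$. Assume that its restriction $R'$ to $\mathbf e^\perp$ satisfies $\cJ(R')\le b$, where $b\ge1$. Along any sequence of such data with $b^2/n\to0$ and $\Lambda b/n\to0$,
\[
\TV\Bigl(\rot{\cN(R)\otimes\cN(I)^{\otimes(n-1)}},\ \E\,\cN\bigl(I+n^{-1}\Lambda\xi^2\,\mathbf e\otimes\mathbf e\bigr)^{\otimes n}\Bigr)\to0,
\]
where the expectation is over a standard normal $\xi$.
\end{lemma}

\begin{proof}
Split the unrotated sample into the vector $z=(\sqrt\Lambda\xi,z')\in\R^n$ of its $\mathbf e$-coordinates and the independent remainder $Y'\in(\mathbf e^\perp)^n$. Condition on $z$. Preliminary rotations that depend on $z$ do not change the law obtained after the Haar rotation.

Rotate rows $2,\dots,n$ so that $z$ becomes $(\sqrt\Lambda\xi,|z'|,0,\dots,0)$. This preserves the law of $Y'$. Then rotate the first two rows so that $z$ becomes $(0,|z|,0,\dots,0)$. The angle $\alpha$ of this rotation satisfies $|\sin\alpha|=\sqrt\Lambda|\xi|/|z|$. The Kullback--Leibler divergence between the new and the old law of $Y'$ equals $\frac12\cJ(R')\sin^2\alpha$. By Pinsker's inequality, we may restore the old law at an average cost of at most $C\sqrt{\Lambda b/n}$.

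A Haar rotation of the rows $1,3,\dots,n$ now fixes $z$. By Lemma \ref{l:one}\,$(i)$, it makes $Y'$ standard normal up to $o(1)$. Thus, up to $o(1)$, the rotated sample consists of a standard normal $Y'$ and an independent spherically symmetric $z$ with $|z|^2=\Lambda\xi^2+\chi^2_{n-1}$.

The mixture in the statement has the same description, with $|z|^2=(1+\Lambda\xi^2/n)\chi_n^2$. Fix $\xi$, subtract $n+\Lambda\xi^2$ from each of these two variables, and divide by $\sqrt{2n}$. Since $\Lambda/n\to0$, both converge in total variation to the standard normal law, by the local limit theorem and Scheff\'e's lemma. Integration over $\xi$ completes the proof.
\end{proof}

\end{document}
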